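# Optimal Decay Rates for Safe Learning Control of Lipschitz Systems With Uniform Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program (SDP) built on a learned Lipschitz constant yields a safe policy under which the state decays exponentially. We determine how much faster any learning controller can make it decay. The plants are noise-free and square, with uniform relative degree $r$, no zero dynamics, a feasible SDP, and an unknown nonlinearity of $d$ variables. For Lipschitz nonlinearities, deterministic controllers remain limited to exponential decay in the worst case, whereas the optimal decay for randomized controllers is $\exp(-\Theta(t\log t))$. For $C^2$ nonlinearities it is $\exp(-\Theta(\tau^t))$, where $\tau^{d+r}=\tau^d+1$. The lower bounds allow any finite archival dataset and hold from almost every initial state. The matching controllers preserve safety.

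**Index Terms.** Safe learning; Lipschitz nonlinearities; linear matrix inequalities; fundamental limits of feedback; randomized control; secant methods.

## I. Introduction

Learning on a physical system should begin with a policy that is already known to be safe. Chakrabarty, Jha, Buzzard, Wang, and Vamvoudakis [1] obtain one by estimating the Lipschitz constant of the unmodeled dynamics from archival data and passing it to an SDP. Their policy respects input constraints and guarantees $\|x_t\|\le C_0\alpha^t\|x_0\|$. This guarantee uses a single number extracted from the data. It uses neither the transitions observed on-line nor the $C^2$ smoothness assumed in their analysis of the estimator. We ask how far it can be improved by a controller that uses all of this information.

Existing limits for learning under Lipschitz uncertainty concern boundedness. Xie and Guo [2] found the largest Lipschitz constant that feedback can tolerate in a scalar plant with disturbances, and Liu [3] recently characterized the threshold for vector plants. For uncertain linear plants, the advantage of nonlinear dynamic feedback is studied in [4]. To our knowledge, optimal decay rates for the noise-free nonparametric model of [1] have not been determined.

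The closest methods come from numerical analysis. For $r=1$, our constant $\tau$ is the classical order of the sequential secant method [5], [6], and our controller for smooth plants adapts that method. Limits on the order of scalar root finding appear in [7], and Gaussian priors are used for this purpose in [8]. Adversaries that choose new orthogonal directions go back to Nemirovsky and Yudin [9]; see [10] for fixed-point problems. That argument needs more dimensions than steps, while we need an infinite horizon in a fixed dimension. Moreover, a controller cannot freely choose where to evaluate the nonlinearity. Each evaluation point is displaced by an earlier prediction error.

*Contributions:* For noise-free plants that satisfy Assumption 1 below and have a feasible SDP, we establish the following worst-case rates.

| Nonlinearity | Controller | Optimal growth of $\log(1/\lVert x_t\rVert)$ | Proved in |
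|---|---|---|---|
| Lipschitz | deterministic | $\Theta(t)$ | Lemma 1, Theorem 1 |
| Lipschitz | randomized | $\Theta(t\log t)$ | Theorems 2, 3 |
| $C^2$ | either | $\Theta(\tau^t)$, with $\tau^{d+r}=\tau^d+1$ | Theorems 2, 4 |

The first row is also quantitative. If the best SDP rate is below $1/2$ and the nonlinearity enters through a scalar gain, deterministic learning improves that rate by at most a fraction that is exponentially small in $d$. The second row shows that randomization removes this obstruction without any additional smoothness. In the last two rows, one distribution of plants is almost surely hard for each controller.

*Structure:* Section II states the problem. Section III proves the lower bounds, and Section IV constructs the matching controllers. Examples are given in Section V and open questions in Section VI.

*Notation:* Vector norms are Euclidean, $\|x\|_P^2=x^\top Px$, and $\mathcal B(p,\rho)$ is a closed ball. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, with indices read modulo $d$. The $C^s$ norm is the supremum of all derivatives of order at most $s$. Positive constants $c,C$ may change from line to line and never depend on time.

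## II. Problem Formulation

### A. Plant and SDP guarantee

As in [1], consider
$$x_{t+1}=Ax_t+Bu_t+G\phi(q_t),\qquad q_t=C_qx_t. \tag{1}$$
The matrices are known and the state is measured exactly. The unknown $\phi$ belongs to the set $\Phi$ of $L$-Lipschitz maps with $\phi(0)=0$. Here $L>0$ plays the role of the learned Lipschitz overestimate.

The design in [1, Sec. IV-A] finds $P\succ0$, $K_0$, $\nu>0$, and $\alpha\in(0,1)$ such that, for all $x,w$,
$$\|(A+BK_0)x+Gw\|_P^2+\nu^{-1}\big(L^2\|C_qx\|^2-\|w\|^2\big)\le\alpha^2\|x\|_P^2. \tag{2}$$
The policy $u=K_0x$ then gives $\|x_t\|_P\le\alpha^t\|x_0\|_P$. If inputs must lie in a polytope $\mathbb U$ with the origin in its interior, the design also ensures $K_0x\in\mathbb U$ on $\mathcal E_P=\{x:\|x\|_P\le1\}$.

**Assumption 1.** The vectors $u,q,\phi$ have dimension $d$, and $x$ has dimension $rd$. For $0\le j\le r-2$, we have $C_qA^jB=C_qA^jG=0$. The matrices $C_qA^{r-1}B$ and $\Gamma=C_qA^{r-1}G$ are invertible.

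This covers $B=G=C_q=I$, with $r=1$. It also covers Euler-discretized, fully actuated mechanical systems with constant inertia and unknown position-dependent forces, with $r=2$. Assumption 1 is in force throughout.

For $j<r$ we have $q_{t+j}=C_qA^jx_t$. The map $x_t\mapsto(q_t,\dots,q_{t+r-1})$ is invertible, because its product with $[A^{r-1}B\ \cdots\ B]$ is block triangular with invertible diagonal blocks. Thus (1) is equivalent to
$$q_{t+r}=\psi(q_t)+v_t,\qquad \psi=\Gamma\phi, \tag{3}$$
where $v_t=C_qA^rx_t+C_qA^{r-1}Bu_t$ is a free input. The value $\psi(q_t)$ is revealed at time $t+1$. Set
$$\ell=L\|\Gamma\|,\qquad \alpha_0=\ell^{1/r}.$$

**Lemma 1.** Condition (2) is feasible with rate $\alpha$ if and only if $\alpha\ge\alpha_0$.

*Proof.* For sufficiency, take $v_t=0$, $\|x_t\|_P^2=\sum_{j<r}\alpha^{-2j}\|q_{t+j}\|^2$, and $\nu=L^2/\alpha^2$. Then (2) reduces to $L^2\|\Gamma w\|^2\le\alpha^{2r}\|w\|^2$.

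For necessity, (2) gives the rate $\alpha$ whenever $\phi(q_t)$ is replaced by any $w_t$ with $\|w_t\|\le L\|q_t\|$. Choose $w_t$ of norm $L\|q_t\|$ along a leading singular vector of $\Gamma$, with $\langle\Gamma w_t,v_t\rangle\ge0$. Then $\|q_{t+r}\|\ge\ell\|q_t\|$. ∎

### B. Learning controllers

The archival data give $\phi$ on a finite set $\mathcal Q$ containing the origin. A *controller* is any measurable rule that selects $u_t$ from these data, the observed history, and possibly a random seed independent of $\phi$. This includes the on-line dynamic programming schemes in [1].

The *nodes* are the points of $\mathcal Q$ followed by $q_0,q_1,\dots$, in that order. We call $x_0$ *generic* if $q_0,\dots,q_{r-1}$ are distinct and lie outside $\mathcal Q$. Almost every state is generic.

**Definition 1.** Fix a solution of (2) and any $\bar\alpha\in(\alpha,1)$. A controller is *safe* if $\|x_t\|_P\le\bar\alpha^t\|x_0\|_P$ for every $\phi\in\Phi$, initial state, seed, and time. In the constrained design, we also require $u_t\in\mathbb U$ for all $t$ whenever $x_0\in\mathcal E_P$.

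Our lower bounds apply to all controllers, safe or not.

## III. Limits of Learning

### A. Deterministic controllers

We use Kirszbraun's theorem [11]: a Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. Let
$$\ell_-=L\,\sigma_{\min}(\Gamma),\qquad m=\max\{1,\lfloor d/2\rfloor\}.$$

**Theorem 1.** Suppose the archival values of $\psi$ have all pairwise slopes below $\ell_-$. Let $a\in(0,1/2)$ satisfy
$$a^r\le\ell_-(1-\theta),\qquad \theta=\frac{4a^m}{1-2a}. \tag{4}$$
For every deterministic controller and generic $x_0$, there are $\epsilon>0$ and $\phi\in\Phi$, consistent with the data, such that $\|q_t\|\ge\epsilon a^t$ for all $t\ge0$.

*Proof.* We construct the trajectory and the values of $\psi$ together. Assume first that $d\ge2$. Put
$$\epsilon_t=\epsilon a^t,\qquad R_t=\tfrac12\epsilon_{t-m},\qquad \mu=\frac{4a}{1-2a}.$$
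These satisfy
$$\theta R_t=\tfrac12\mu\epsilon_{t-1}=(\mu+2)\epsilon_t. \tag{5}$$
In particular $R_t>2\epsilon_t$, since (4) forces $\theta<1$. After assigning $\psi(q_t)$, we require all assigned pairs to satisfy
$$\|\psi(p)-\psi(p')\|\le\ell_-\Big(\|p-p'\|-\min\{\theta\|p-p'\|,\ \mu\epsilon_t\}\Big). \tag{6}$$
Choose $\epsilon$ so small that (6) holds on $\mathcal Q$ for $t=-1$, and that the points of $\mathcal Q\cup\{q_0,\dots,q_{r-1}\}$ are at least $\epsilon_{-m}$ apart.

*Step 1: Position of the nodes.* Each $q_t$ has a center $z_t$. A node earlier than $q_t$ is *near* $z_t$ if its distance from $z_t$ is less than $R_t$, and is *far* otherwise. For $t<r$, set $z_t=q_t$, so that no node is near. For $t\ge r$, we will arrange that $q_t=z_t+\epsilon_ty_t$ with $\|y_t\|=1$ and
$$\langle y_t,z_t-p\rangle\ge0\quad\text{for every node }p\text{ near }z_t. \tag{7}$$
It follows that $q_t$ is at distance at least $\epsilon_t$ from every earlier node.

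At most $m$ nodes are near $z_t$. Indeed, among $m+1$ earlier nodes, the second earliest is archival or has index at most $t-m$. Its distance from the earliest is therefore at least $\epsilon_{t-m}=2R_t$.

*Step 2: A provisional value.* Let $\Pi$ be the projection onto $\mathcal B(0,R_t)$, and define $T(p)=p-\theta\,\Pi(p-z_t)$. By (5), $T$ shortens any distance $\|p-p'\|$ by at most $\min\{\theta\|p-p'\|,\mu\epsilon_{t-1}\}$. Hence (6) at time $t-1$ shows that $T(p)\mapsto\psi(p)$ is $\ell_-$-Lipschitz on the earlier nodes. Extend this map to $z_t$ and call the value $\bar w$. With $\rho=\|p-z_t\|$, every earlier node $p$ satisfies
$$\|\bar w-\psi(p)\|\le\ell_-\big(\rho-\theta\min\{\rho,R_t\}\big). \tag{8}$$

*Step 3: The actual value.* The controller's input $v_t$ is already determined. Put $z_{t+r}=\bar w+v_t$. Choose a unit vector $y_{t+r}$ that satisfies (7) at time $t+r$ and also
$$\langle y_{t+r},\bar w-\psi(p)\rangle\le0\quad\text{for every node }p\text{ near }z_t. \tag{9}$$
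These are at most $2m\le d$ homogeneous linear inequalities in $\mathbb R^d$, so they have a nonzero solution. Set $\psi(q_t)=\bar w+\epsilon_{t+r}y_{t+r}$. Then (3) gives $q_{t+r}=z_{t+r}+\epsilon_{t+r}y_{t+r}$, as required.

For a near node $p$, relations (4) and (7)–(9) give
$$\|\psi(q_t)-\psi(p)\|^2\le\ell_-^2(1-\theta)^2(\rho^2+\epsilon_t^2)\le\ell_-^2(1-\theta)^2\|q_t-p\|^2.$$
For a far node, (5) and (8) give
$$\|\psi(q_t)-\psi(p)\|\le\ell_-\big(\rho-(\mu+1)\epsilon_t\big)\le\ell_-\big(\|q_t-p\|-\mu\epsilon_t\big).$$
Thus (6) persists.

*Step 4: The scalar case.* If $d=1$, then $\theta=\mu$. The nodes earlier than $q_t$ are $\epsilon_{t-1}$-separated, so the minimum in (6) at time $t-1$ equals $\mu\epsilon_{t-1}$. Now call a node near if $\rho<\theta R_t$, and let $T(p)=p-\Pi'(p-z_t)$, where $\Pi'$ projects onto $\mathcal B(0,\theta R_t)$. This map shortens distances by at most $\mu\epsilon_{t-1}$. There is at most one near node $p$, and for it $\bar w=\psi(p)$. Condition (9) is therefore automatic, and (7) is met by a choice of sign. Both estimates in Step 3 remain valid.

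Finally, extend $\psi$ from all the nodes to $\mathbb R^d$ and set $\phi=\Gamma^{-1}\psi\in\Phi$. The controller reproduces the constructed trajectory on this plant. Since the origin is a node, $\|q_t\|\ge\epsilon_t$. ∎

Condition (4) holds for all small $a$, so deterministic decay is never faster than exponential in the worst case. Let $\alpha_*$ be the infimum of the rates that deterministic controllers can guarantee on $\Phi$. If $\Gamma$ is a multiple of the identity and $\alpha_0<1/2$, then Lemma 1 and Theorem 1 give
$$1-\frac{4\alpha_0^m}{1-2\alpha_0}\le\Big(\frac{\alpha_*}{\alpha_0}\Big)^r\le1. \tag{10}$$

**Remark 1.** For larger $a<1$, the construction still covers a horizon exponential in $d$. Suppose $d\ge2$, $a^m\le1/4$, and both $a^r$ and the archival slopes are at most $\ell_0<\ell_-$. Omit $T$, and let $\epsilon_{-m}$ be the least distance between initial nodes. Near nodes do not increase the running slope bound, which starts at $\ell_0$. Far nodes multiply it by at most $(R_t+\epsilon_t)/(R_t-\epsilon_t)\le1+8a^m$. Hence $\|q_t\|\ge\epsilon a^t$ for all $t\le a^{-m}\log(\ell_-/\ell_0)/8$.

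The exponentially small term in (10) cannot be removed.

**Proposition 1.** If $r=1$ and $\ell<1$, then $\alpha_*\le\ell\big(1-\ell^{4d}/(128d^3)\big)$.

*Proof.* Put $\varsigma=\ell^{4d}/(32d^2)$. We describe a block of $j\le4d$ steps that multiplies $\|q\|$ by at most $(1-\varsigma)\ell^j$. Repeating such blocks proves the claim.

Apply $v=0$, and end the block if $\|q_j\|\le(1-\varsigma)\ell^j\|q_0\|$. Otherwise continue until the cosine between $q_j$ and some earlier $q_i$ is at least $1/(2d)$. This happens with $j<4d$, by the following polynomial argument in the style of [12]. The Gram matrix $(g_{ij})$ of $4d$ unit vectors satisfies $\sum g_{ij}\ge0$ and $\sum g_{ij}^2\ge16d$. Thus $\sum(g_{ij}+1)(g_{ij}-\frac1{2d})\ge8d$, while the diagonal contributes less than $8d$.

Now apply $v_j=-\lambda\psi(q_i)$, with $\lambda=\|q_j\|/(2d\|q_i\|)\le1$. The identity
$$\|w-\lambda w'\|^2=(1-\lambda)\|w\|^2+\lambda\|w-w'\|^2-\lambda(1-\lambda)\|w'\|^2$$
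and the Lipschitz condition give
$$\|q_{j+1}\|^2\le\ell^2\|q_j-\lambda q_i\|^2+\lambda\big(\ell^2\|q_i\|^2-\|q_{i+1}\|^2\big).$$
Since the block has not ended, $\|q_{i+1}\|\ge(1-\varsigma)\ell\|q_i\|$ and $\|q_i\|\le2\ell^{-4d}\|q_j\|$. The right side is therefore at most
$$\ell^2\|q_j\|^2\Big(1-\frac1{4d^2}+\frac1{16d^3}\Big)\le(1-\varsigma)^2\ell^2\|q_j\|^2.$$
This completes the block. ∎

### B. Randomized controllers and smooth nonlinearities

For an integer $s\ge2$, let $\tau_s>1$ be the unique solution of
$$\tau_s^r=1+\sum_{i=d}^{d+s-2}\tau_s^{-i}. \tag{11}$$
In particular, $\tau=\tau_2$ solves $\tau^{d+r}=\tau^d+1$.

**Theorem 2.** Let $s\ge1$ be an integer and $\varepsilon>0$. Let $\phi_0\in C^s$ vanish at the origin and have Lipschitz constant below $L$. There is a random $\phi\in\Phi\cap C^s$ with $\|\phi-\phi_0\|_{C^s}\le\varepsilon$ and the following property. For every finite $\mathcal Q$, generic $x_0$, and randomized controller, almost surely either the trajectory is unbounded or, for some $C<\infty$ and all large $t$,
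$$\|x_t\|\ge\begin{cases}\exp(-Ct\log t),&s=1,\\ \exp(-C\tau_s^t),&s\ge2.\end{cases}$$

*Proof. Step 1: The distribution.* Fix a smooth $\chi$ that equals one on $[0,1]^d$ and is supported in $[-1,2]^d$. For $k\ge1$, $n\in\mathbb Z^d$, and multi-indices $|\gamma|<s$, define
$$f_{k,n,\gamma}(q)=\frac{2^{-ks}}{(k+2^{-k}\|n\|)^2}\,(2^kq-n)^\gamma\,\chi(2^kq-n).$$
Let $g=\sum\xi_{k,n,\gamma}f_{k,n,\gamma}$, where the $\xi_{k,n,\gamma}$ are independent standard Gaussian vectors in $\mathbb R^d$. By the Borel–Cantelli lemma, almost surely $\|\xi_{k,n,\gamma}\|\le C(k+2^{-k}\|n\|)^{1/2}$ for all indices. Supports at each level $k$ have bounded overlap, so that level has $C^s$ norm $O(k^{-3/2})$. Hence $\|g\|_{C^s}<\infty$ almost surely.

Put $\phi=\phi_0+\eta\,\Gamma^{-1}(g-g(0))$. For small $\eta>0$, the event that $\phi\in\Phi$ and $\|\phi-\phi_0\|_{C^s}\le\varepsilon$ has positive probability. We prove the conclusion for the Gaussian law and then condition on this event.

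*Step 2: New nodes avoid the affine hulls of old ones.* Let $\mathcal F_t$ be generated by the seed and the values of $g$ at nodes earlier than $q_t$. The input $v_t$ and the points $q_t,\dots,q_{t+r-1}$ are $\mathcal F_t$-measurable. Gaussian conditioning can therefore be applied one step at a time. Given $\mathcal F_t$, the point $q_{t+r}$ is Gaussian with covariance $\eta^2\sigma_t^2I$, where
$$\sigma_t=\sup\Big\{|f(q_t)|:\ f=\sum c_{k,n,\gamma}f_{k,n,\gamma},\ \sum c_{k,n,\gamma}^2\le1,\ f=0\text{ at all earlier nodes}\Big\}. \tag{12}$$

Let $h_t$ be the least distance from $q_t$ to the affine hull of at most $d$ earlier nodes. If $q_t$ differs from all earlier nodes, a single $f_{k,n,0}$ with large $k$ shows that $\sigma_t>0$. Then $h_{t+r}>0$ almost surely. By induction from the generic initial state, all nodes are distinct.

There are $O(t^d)$ hulls, each contained in a hyperplane. Hence
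$$\mathbf{Pr}\big(h_{t+r}<t^{-d-2}\sigma_t\mid\mathcal F_t\big)=O(t^{-2}).$$
Almost surely, for all large $t$,
$$h_{t+r}\ge t^{-d-2}\sigma_t. \tag{13}$$

*Step 3: A lower bound on the variance.* Fix a bounded trajectory satisfying (13). Constants may now depend on it. For large $t$, let $\rho_1\le\rho_2\le\cdots$ be the distances from $q_t$ to the earlier nodes.

If $s=1$, put $N=0$ and $p=1$. Otherwise put $N=d+s-2$, and let $p$ be a product of $s-1$ affine functions with unit gradients. The first factor vanishes at the $d$ nearest nodes and is at least $h_t$ at $q_t$. For each $d<i\le N$, one further factor vanishes at the $i$th nearest node and equals $\rho_i$ at $q_t$.

Let $k\ge1$ be the least integer with $3\sqrt d\,2^{-k}<\rho_{N+1}$. Since the trajectory is bounded, $2^{-k}$ is comparable to $\rho_{N+1}$. Choose $n$ with $2^kq_t-n\in[0,1]^d$. The function $p(q)\chi(2^kq-n)$ vanishes at every earlier node.

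In the variable $2^kq-n$, each factor of $p$ has coefficients $O(2^{-k})$. The function is therefore a combination of the $f_{k,n,\gamma}$ whose coefficient vector has norm $O(k^22^k)$. By (12),
$$\sigma_t\ge c\,k^{-2}h_t\prod_{i=d}^{d+s-2}\rho_{i+1}, \tag{14}$$
where the product is empty for $s=1$. In that case we used $\rho_1\ge h_t$.

*Step 4: The recursion.* Let $a_t$ be the maximum of $2$ and the numbers $\log(1/h_j)$ for $r\le j\le t$. Among any $i+1$ nodes earlier than $q_t$, the second earliest is archival or has index at most $t-i$. Hence $\rho_{i+1}\ge ce^{-a_{t-i}}$. Also $k=O(a_t)$. Combining (13) and (14) gives, for large $t$,
$$a_{t+r}\le a_t+\sum_{i=d}^{d+s-2}a_{t-i}+C\log(ta_t). \tag{15}$$

For $s=1$, induction gives $a_t=O(t\log t)$. For $s\ge2$, it first gives $a_t\le C^t$, so the last term in (15) is $O(t)$. By (11), comparison with $M\tau_s^t-C't$, for large $C'$ and then large $M$, gives $a_t=O(\tau_s^t)$. Finally, $\|q_t\|\ge h_t\ge e^{-a_t}$ because the origin is a node. ∎

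**Remark 2.** For fixed $r$ and $s\ge2$, equation (11) gives $\tau_s=1+(1+o(1))(\log d)/d$ as $d\to\infty$. Any fixed number of derivatives beyond the second therefore leaves the optimal order unchanged to this accuracy, in view of Theorem 4 below.

## IV. Safe Controllers That Attain the Limits

We now assume that (2) is feasible, so $\ell<1$ and $\alpha_0\le\alpha<\bar\alpha$. The controllers below need no archival data beyond the bound $L$.

### A. Building blocks

**Lemma 2.** Suppose a controller guarantees $\|x_t\|\le C\bar\alpha^t\|x_0\|$, with one constant $C$ for all $\phi\in\Phi$, initial states, and seeds. It becomes safe if it is preceded by a sufficiently large fixed number of steps of $u=K_0x$.

*Proof.* After $t_0$ such steps, all later states satisfy $\|x_t\|_P\le C(\alpha/\bar\alpha)^{t_0}\bar\alpha^t\|x_0\|_P$. Equation (3) gives $\|u_t\|\le C(\|x_t\|+\|x_{t+1}\|)$. Take $t_0$ large and use that $\mathbb U$ contains a neighborhood of the origin. ∎

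To *aim at $z$ with prediction $w$* means to apply $v_t=z-w$. The result is
$$q_{t+r}=z+\psi(q_t)-w.$$
The *radius about $p$* at time $t$ is $\max_{0\le j<r}\|q_{t+j}-p\|$, which the controller knows. If $\psi(p)$ is known, to *hold at $p$* means to aim at $p$ with prediction $\psi(p)$. Holding never increases the radius, and $r$ steps multiply it by at most $\ell$. Put $\kappa=2\sqrt d$.

**Lemma 3.** Suppose $\psi(p)$ is known and the radius about $p$ is at most $\epsilon>0$. A procedure of fixed duration keeps the radius at most $(\kappa+1)\epsilon$ and ends with radius at most $\epsilon$. It returns an affine map $\Lambda$ with $\Lambda(p)=\psi(p)$ such that, for every affine $\Lambda_0$,
$$\sup_{\mathcal B(p,\epsilon)}\|\psi-\Lambda\|\le C\sup_{\mathcal B(p,(\kappa+1)\epsilon)}\|\psi-\Lambda_0\|. \tag{16}$$
The duration and $C$ depend only on $d,r,\ell$.

*Proof.* For $i=1,\dots,d$, aim once at $p+\kappa\epsilon e_i$ with prediction $\psi(p)$. The resulting point $p_i$ misses its target by at most $\epsilon$. Then hold at $p$ for $rJ$ steps, where $\ell^J(\kappa+1)\le1$. This reveals $\psi(p_i)$ and restores the radius.

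The matrix with columns $(p_i-p)/(\kappa\epsilon)$ is within $1/2$ of the identity in operator norm. Affine interpolation at $p,p_1,\dots,p_d$ is thus bounded in the supremum norm, with a constant depending only on $d$. Let $\Lambda$ interpolate $\psi$ there, and apply this bound to $\psi-\Lambda_0$. ∎

### B. Lipschitz nonlinearities

A Lipschitz map may be far from affine at every scale near the origin. Near a typical point, however, it is almost affine at most scales. Our controller moves to a random point, reduces its prediction error there, and then returns. Define
$$\beta(p,\rho)=\rho^{-1}\inf_{\Lambda\text{ affine}}\ \sup_{\mathcal B(p,\rho)}\|\psi-\Lambda\|.$$
The next lemma is a standard consequence of Dorronsoro's theorem.

**Lemma 4.** If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, then for every $R>0$,
$$\int_{\mathcal B(0,R)}\int_0^R\beta(p,\rho)^{d+2}\,\frac{d\rho}{\rho}\,dp\le C_dR^d.$$

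*Proof.* For $f\in W^{1,2}(\mathbb R^d)$, let $\Omega(p,\rho)$ be $\rho^{-1}$ times the root-mean-square error of the best affine approximation to $f$ on $\mathcal B(p,\rho)$. Dorronsoro's theorem [13] states that
$$\int_{\mathbb R^d}\int_0^\infty\Omega(p,\rho)^2\,\frac{d\rho}{\rho}\,dp\le C_d\|\nabla f\|_{L^2}^2.$$
Apply it componentwise to $\psi$ times a cutoff that equals one on $\mathcal B(0,2R)$, vanishes outside $\mathcal B(0,3R)$, and has gradient $O(1/R)$. The right side is $O(R^d)$.

On each relevant ball, the least-squares affine approximant of $\psi$ has gradient $O(1)$, so its residual is $O(1)$-Lipschitz. This residual reaches size $\beta\rho$ somewhere. It therefore has size at least $\beta\rho/2$ on a fraction at least $c\beta^d$ of the ball. Hence $\beta^{d+2}\le C\Omega^2$. ∎

**Theorem 3.** There are a safe randomized controller and $c>0$ such that, for every $\phi\in\Phi$ and $x_0$, almost surely
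$$\|x_t\|\le\exp(-ct\log t)\quad\text{for all large }t.$$

*Proof. Step 1: A round.* Suppose $\psi(p)$ is known and the radius about $p$ equals $\epsilon$. Run the procedure of Lemma 3. For the next $r$ steps, aim at $p$ with prediction $\Lambda(q_t)$. By (16), the radius is then at most $C\beta(p,(\kappa+1)\epsilon)\epsilon$. Since $\beta\le1$, a fixed number of further holding steps gives a radius
$$\epsilon'\le\min\{\tfrac12,\ C\beta(p,(\kappa+1)\epsilon)\}\,\epsilon. \tag{17}$$
If $\epsilon=0$, simply hold throughout the round.

*Step 2: An excursion.* Let the radius about the origin be $R>0$, and let $n\ge2$. Draw $b$ uniformly from $\mathcal B(0,R)$ and aim at it with prediction zero. The resulting point is $p=b+\psi(q_t)$. For fixed $\psi$, conditionally on the past, $p$ has density at most $CR^{-d}$ and lies in $\mathcal B(0,2R)$.

Hold at the origin for $r$ steps, which reveals $\psi(p)$. The radius about $p$ is now at most $4R$. Perform $n$ rounds about $p$. Finally, aim at the origin with prediction $\psi(p)$ for $r$ steps. The new radius $R'$ about the origin is at most the last radius about $p$. In particular, $R'\le4\cdot2^{-n}R\le R$. The excursion takes at most $C_1n$ steps, and $\|x_t\|\le CR$ throughout.

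Let $\rho_i$ be $\kappa+1$ times the radius at the start of round $i$. If any $\rho_i$ vanishes, then $R'=0$. Otherwise the intervals $[\rho_i,2\rho_i]$ have disjoint interiors, and $\beta(p,\rho_i)\le2\beta(p,\rho)$ on the $i$th interval. Thus
$$\sum_{i=1}^n\beta(p,\rho_i)^{d+2}\le CS,\qquad S=\int_0^{8(\kappa+1)R}\beta(p,\rho)^{d+2}\,\frac{d\rho}{\rho}.$$
By (17) and the arithmetic–geometric mean inequality,
$$R'\le4R\,(CS/n)^{n/(d+2)}. \tag{18}$$
Lemma 4 bounds the conditional expectation of $S$ by a constant. Hence $\mathbf{Pr}(S>\sqrt n)\le C/\sqrt n$.

*Step 3: The controller.* For $n=2,4,8,\dots$, hold at the origin for $Hn$ steps and then make an excursion with $n$ rounds. Here $H$ is a multiple of $r$. If the state reaches zero, hold there forever.

At any time, at least a fraction $H/(H+C_1)$ of the elapsed steps belong to these holding periods. Completed excursions do not increase the radius. Choosing $H$ with $\alpha_0^{H/(H+C_1)}\le\bar\alpha$ therefore gives the hypothesis of Lemma 2.

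By the Borel–Cantelli lemma, almost surely $S\le\sqrt n$ in all but finitely many excursions. For large $n$, (18) then gives $R'\le\exp(-cn\log n)$. The following holding period and excursion end by time $O(n)$, and $\|x_t\|\le CR'$ during both. This proves the rate, which the fixed delay from Lemma 2 does not affect. ∎

### C. Twice differentiable nonlinearities

**Theorem 4.** There is a safe deterministic controller with the following property. For every $x_0$ and every $\phi\in\Phi$ that is $C^2$ near the origin, there is $c>0$ such that
$$\|x_t\|\le\exp(-c\tau^t)\quad\text{for all large }t.$$
The controller needs no bound on the second derivatives.

*Proof. Step 1: An attempt.* Hold at the origin for $H$ steps, where $H$ is a multiple of $r$. Let $\epsilon$ be the resulting radius. If $\epsilon=0$, hold forever. Otherwise apply Lemma 3 with $p=0$ to obtain a linear map $\Lambda$, and reset the local clock to $j=0$. Put
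$$\rho_j=\epsilon\exp(-\tau^j).$$
At time $j$, aim at $\rho_{j+r}e_{j+r}$ with prediction $\Theta_jq_j$. For $j<r+d$, take $\Theta_j=\Lambda$. For $j\ge r+d$, let $\Theta_j$ be the linear map that interpolates $\psi$ at $q_{j-1},\dots,q_{j-d}$. If
$$\|q_{j+r}-\rho_{j+r}e_{j+r}\|>\rho_{j+r}/\kappa, \tag{19}$$
abandon the attempt and start a new one.

While the attempt continues, the matrix with columns $q_i/\rho_i$, for $j-d\le i<j$, is within $1/2$ of a permutation matrix whenever $j\ge r+d$. Its inverse has norm at most $2$. Thus $\Theta_j$ is well defined.

*Step 2: Safety.* The preceding bound and (16) give $\|\Theta_j\|\le C$ for every $\phi\in\Phi$. Also $\|q_j\|\le C\rho_j$ while the attempt continues. Even the point that triggers (19) satisfies $\|q_{j+r}\|\le C\rho_j$.

Consequently, $i$ steps after the holding period, up to and including any abandonment, the radius is at most $C_2\alpha_0^i\epsilon$. The constant $C_2$ does not depend on $\phi$ or $H$. Choose $H$ with $C_2\alpha_0^H\le\bar\alpha^H$. Then Lemma 2 applies, and $\epsilon\to0$ if there are infinitely many attempts.

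*Step 3: Some attempt never ends.* Let $\Theta=D\psi(0)$. Near the origin, $\|\psi(q)-\Theta q\|\le C_\psi\|q\|^2$, where constants $C_\psi$ may depend on $\psi$. Suppose $\epsilon$ is small.

For $j<r+d$, applying (16) with $\Lambda_0=\Theta$ bounds the prediction error by $C_\psi\epsilon^2\le C_\psi'\epsilon\rho_{j+r}$.

For $j\ge r+d$, the interpolation conditions give $\|(\Theta_j-\Theta)q_i/\rho_i\|\le C_\psi\rho_i$ for $j-d\le i<j$. Hence $\|\Theta_j-\Theta\|\le C_\psi\rho_{j-d}$, and
$$\|\psi(q_j)-\Theta_jq_j\|\le C_\psi\rho_j\rho_{j-d}=C_\psi\epsilon\,\rho_{j+r}.$$
The equality uses $\tau^j+\tau^{j-d}=\tau^{j+r}$.

The left side of (19) is exactly the prediction error. For small enough $\epsilon$, (19) therefore never occurs. During the final attempt, $\|q_j\|\le C\epsilon\exp(-\tau^j)$ for all $j$. ∎

## V. Examples

### A. Torsional pendulum

The pendulum in [1, Sec. V-A] satisfies Assumption 1 with $d=1$, $r=2$, and $\Gamma=-10^{-4}$. Its learned Lipschitz constant is $L=11.511$. Without input constraints, the best SDP rate is $\alpha_0\approx0.034$.

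Condition (4) holds with $a=0.031$, so no deterministic controller can guarantee a rate below $0.031$ over $\Phi$. Randomization gives $\exp(-\Theta(t\log t))$. Over $\Phi\cap C^2$, the optimal order is $\tau\approx1.325$, the real root of $\tau^3=\tau+1$.

### B. A twenty-dimensional plant

Take $B=G=C_q=I_{20}$ and $L=0.43$. This is a fully actuated analogue of [1, Sec. V-B]. The best SDP rate is $0.43$, and (4) holds with $a=0.427$. Deterministic learning thus improves the guaranteed rate by less than one percent, whatever the size of the archive. Over $\Phi\cap C^2$, the optimal order is $\tau\approx1.114$.

## VI. Conclusions

For noise-free plants satisfying Assumption 1, exponential decay is the limit of deterministic learning under Lipschitz uncertainty. Randomization improves this to $\exp(-\Theta(t\log t))$, and two derivatives improve it to $\exp(-\Theta(\tau^t))$. Both improvements are optimal and preserve safety whenever the SDP is feasible.

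We have not determined the leading constant in the $t\log t$ law, extended (10) to $\alpha_0\ge1/2$, or matched the bound $\tau_s$ for $s\ge3$. Plants with zero dynamics or unequal relative degrees also remain open.
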